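\documentclass[aps,prl,onecolumn,amssymb,amsmath]{revtex4}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Fourth- and second-order phase transitions in the radial fluctuations\\ of regular one-cut Feinberg--Zee ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the large deviations of the mean modulus of the eigenvalues of a complex random matrix with weight $\exp[-N\Tr V(X^*X)]$. Here $V$ is any confining polynomial for which the squared singular values have a regular one-cut limit law. We prove that the ground state is always a transition point, and that the topology of the spectrum decides the order. If the eigenvalues fill a disk, the cumulant generating function is analytic on each side of $s=0$ for small $s$, and its fourth derivative jumps by $(\pi\varrho_0)^{-2}$, where $\varrho_0$ is the eigenvalue density at the origin. If they fill an annulus of inner radius $r_0$, the transition is of second order: the two one-sided quadratic expansions differ by $r_0^2s^2/4$. The fourth-order transition of the two-dimensional one-component plasma thus persists in matrix models that are not Coulomb gases, and it changes order across the Feinberg--Zee disk-annulus transition.
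\end{abstract}

\maketitle

\textit{Introduction.} The basic non-Gaussian model of a non-Hermitian random matrix is the Feinberg--Zee ensemble. It is the probability measure proportional to
\be
\exp\left[-N\Tr V(X^*X)\right]\de X \label{FZ}
\ee
on complex $N\times N$ matrices, where $V$ is a real polynomial of degree $d\geq1$ with positive leading coefficient. As $N\to\infty$ the eigenvalues $z_1,\dots,z_N$ fill either a disk or one annulus. This is the single ring theorem, predicted in~\cite{FZ,FSZ} and proved in~\cite{GKZ}. For $V(a)=a$ one obtains the Ginibre ensemble, whose eigenvalues form a two-dimensional one-component plasma (2D-OCP) at $\beta=2$. For $d\geq2$ the weight couples the eigenvalues to all the other entries of the Schur form, and the electrostatic description is lost.

Cunden, Maltsev and Mezzadri~\cite{CMM} computed the large deviations of the mean radial displacement $\Delta_N=N^{-1}\sum_k|z_k|$ in the quadratically confined 2D-OCP. At $\beta=2$ their cumulant generating function (GF) is the limit of
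\be
J_N(s)=-\frac1{2N^2}\log\widehat{\mathcal P}_N(s),\qquad \widehat{\mathcal P}_N(s)=\left\langle e^{-2sN^2\Delta_N}\right\rangle. \label{JN}
\ee
They found that its fourth derivative has a unit jump at the ground state $s=0$, where a hole opens in the plasma. They asked whether this order is universal. They also left open how their transition is related to the disk-annulus transition of~\eqref{FZ}, for which no plasma is available.

Later work on these themes concerns Coulomb gases: other radial statistics~\cite{CMV}, hard walls~\cite{CFLV}, the birth of a gap~\cite{AL} and higher cumulants~\cite{BLS}. For bi-unitarily invariant matrices such as~\eqref{FZ} there are exact formulas at finite $N$~\cite{KK}, fluctuation results for analytic test functions~\cite{BGR}, and conjectures on the large deviations of one eigenvalue~\cite{BP}. We know of no result on the singularities of~\eqref{JN} for $d\geq2$.

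In this paper we answer both questions for the ensembles~\eqref{FZ} in the regular one-cut regime, with no smallness or convexity assumption on $V$. The fourth-order transition persists throughout the disk phase, with an amplitude fixed by the density at the origin alone. In the annulus phase the plasma picture would predict no transition, since $|z|$ is smooth on the spectrum. We find instead a transition of second order.

\medskip
\textit{Results.} The eigenvalues of $X^*X$ form a log-gas on $[0,\infty)$. Their limit law $\nu_0$ minimizes $\int V\de\nu-\iint\log|a-b|\,\de\nu(a)\de\nu(b)$. We call $V$ \emph{regular one-cut} if the following conditions hold. The support of $\nu_0$ is an interval $[a_-,a_+]$. The effective potential $V(a)-2\int\log|a-b|\,\de\nu_0(b)$ is strictly larger on the rest of $[0,\infty)$ than on the support. Finally, for a polynomial $M$ that is positive on $[a_-,a_+]$, either
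\begin{align}
\text{(D)}\qquad&a_-=0,& \de\nu_0&=\tfrac1{2\pi}M(a)\sqrt{(a_+-a)/a}\;\de a,\qquad\text{or}\nonumber\\
\text{(A)}\qquad&a_->0,& \de\nu_0&=\tfrac1{2\pi}M(a)\sqrt{(a-a_-)(a_+-a)}\;\de a.\nonumber
\end{align}
By~\cite{HL,GKZ}, the disk that contains a fraction $t$ of the $z_k$ has limiting radius $r(t)$ given by
\be
t=\int\frac{u}{u+a}\,\de\nu_0(a),\qquad r(t)^2=\frac{u(1-t)}{t},\qquad 0<u<\infty. \label{HL}
\ee
In case (D) the spectrum is a disk, and its density $\varrho_0$ at the origin satisfies $\pi\varrho_0=\lim_{t\to0}t/r(t)^2=a_+M(0)^2/4$. In case (A) it is an annulus of inner radius $r_0=(\int a^{-1}\de\nu_0)^{-1/2}$.

\medskip
\noindent\textbf{Theorem.} \emph{Let $V$ be regular one-cut. There are $s_0>0$ and a function $J_-$, analytic for $|s|<s_0$, such that $J_N(s)\to J_-(s)$ for $-s_0<s\leq0$.}

\emph{In case} (D) \emph{there is a second function $J_+$, analytic for $|s|<s_0$, such that $J_N(s)\to J_+(s)$ for $0\leq s<s_0$, and}
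\be
J_+(s)=J_-(s)-\frac{s^4}{24\,(\pi\varrho_0)^2}+O(s^5). \label{disk}
\ee

\emph{In case} (A)\emph{, as $s\downarrow0$, both $\liminf_NJ_N(s)$ and $\limsup_NJ_N(s)$ are equal to}
\be
J_-(s)-\frac{r_0^2}{4}\,s^2+o(s^2). \label{annulus}
\ee

So in the disk phase the limiting cumulant GF $J$ is of class $C^3$ near $0$, and $J^{(4)}(0^-)-J^{(4)}(0^+)=(\pi\varrho_0)^{-2}$. The lower derivatives depend on the whole potential, but the jump is local. In the annulus phase, compressing the spectrum is cheaper than dilating it already at quadratic order. For $s>0$ in that phase we prove the expansion~\eqref{annulus} but not the existence of the limit. The functions $J_\pm$ are determined by the closed equations~\eqref{curve}, \eqref{system}, \eqref{q}, \eqref{gauss} and~\eqref{Jprime} below, which take the place of the Gauss law.

\medskip
\textit{Derivation.} We realize the numbers $\log|z_k|^2$ as the diagonal entries of a Hermitian matrix in an external field. We solve that model for a class of fields near the physical one, and obtain $J$ by a Legendre transform. General variational formulas for matrix integrals with an external field are given in~\cite{GZ,BGH}. We do not use them, since we need analytic dependence on the field, also at a hard edge. The form of the solution goes back to the formal computations of~\cite{Matytsin,KSW}, and the loop equation is of the type used for the two-matrix model~\cite{Eynard}.

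Throughout, $C$ denotes constants independent of $N$. We write $D(a)=\prod_{i<j}(a_j-a_i)$ and $D_u(a)=\det(a_j^{u_i})/D(u)$, extended by continuity in $u$. Vectors in $\mathbb R^N$ are identified with step functions on $[0,1]$. The letter $t$ denotes both the variable on $[0,1]$ and the vector $t_i=(i-1)/N$. Integrals with no measure indicated are over $t\in[0,1]$.

\medskip
\textit{A Hermitian model for the moduli.} Let $B$ be a Hermitian matrix with eigenvalues $\lambda_1\leq\dots\leq\lambda_N$. Put $a_j=e^{\lambda_j}$ and $\nu_N=N^{-1}\sum_j\delta_{a_j}$. For $p\in[0,\infty)^N$ define the probability measure
\be
\PP_p(\de B)=\frac1{Z(p)}\,e^{N\sum_ip_iB_{ii}}\,\omega(B)\,\de B,\qquad \omega(B)=\frac{D(a)}{D(\lambda)}\prod_ja_je^{-NV(a_j)}.
\ee

\noindent\textbf{Lemma 1.} \emph{Under $\PP_p$ the density of $a$ is proportional to $D_{Np}(a)D(a)\prod_je^{-NV(a_j)}$. The unordered collection $\{\log|z_k|^2\}$ has the law of $\{B_{kk}\}$ under $\PP_t$.}

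This reformulates identities in~\cite{KK}; see also~\cite{Duistermaat}, and~\cite{Kostlan} for the Gaussian case.

\emph{Proof.} Let $W$ be Haar distributed on the unitary group. The Harish-Chandra--Itzykson--Zuber formula~\cite{IZ} reads $\EE\exp\sum_iu_i(W\lambda W^*)_{ii}=c_ND_u(a)/D(\lambda)$, and gives the first claim.

By the Schur decomposition, $z$ has density proportional to $|D(z)|^2F(z)$. Here $F$ is the integral of $e^{-N\Tr V(T^*T)}$ over upper triangular $T$ with diagonal $z$, and it depends only on the moduli. The map $T\mapsto T^*T$ sends $\prod_i|T_{ii}|^{2(N-i)}\de T$ to a multiple of Lebesgue measure on positive matrices. If $T^*T=WaW^*$, the Gelfand--Naimark formula (see~\cite{KK}) reads $\EE\prod_i|T_{ii}|^{2(u_i-N+i)}=c_ND_u(a)/D(a)$. Hence $\int F(z)\prod_i|z_i|^{2Np_i}\de^2z_i$ is a constant multiple of $Z(p)$. By uniqueness of Laplace transforms, the image of $F$ under $x_i=\log|z_i|^2$ is proportional to the image of $\omega$ under $x_i=B_{ii}$, which is symmetric. The angular average of $|D(z)|^2$ is the sum of $e^{Nt\cdot x}$ over all permutations of $x$. The second claim follows. \hfill$\square$

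\medskip
\textit{A priori bounds.} Let $0<\theta\leq\frac12$ and $0<\delta\leq\frac12$. A vector or function $p$ is \emph{admissible} if
\be
p\ \text{is nondecreasing},\qquad |p-t|\leq\delta,\qquad p\geq\theta t.
\ee
The \emph{log-gas with potential $V$} has density proportional to $D(a)^2\prod e^{-NV(a_j)}$ on $0<a_1<\dots<a_N$. This density is log-supermodular. By the FKG inequality~\cite{KR}, reweighting it by a nondecreasing function increases it stochastically, and reweighting it by a nonincreasing function decreases it.

We use the following standard facts~\cite{AGZ,ST}. The empirical measure and the free energy of a log-gas converge to their equilibrium values. The largest particle has bounded moments, and is at most $C$ with probability tending to one. For the perturbations of $V$ used below, the equilibrium measures tend weakly to $\nu_0$ as $\delta\to0$. By the principle of descent and our strict inequality on the effective potential, their supports eventually lie in any given neighbourhood of $[a_-,a_+]$.

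\medskip
\noindent\textbf{Lemma 2.} \emph{Let $p$ be admissible.}

(a) \emph{Under $\PP_p$, the vector $a$ is stochastically dominated by the log-gas with potential $V-\delta\log a$.}

(b) \emph{For some $C_\theta$, the event $\mathcal G=\{\nu_N([0,x])\leq C_\theta x^{\theta/8}\text{ for all }x>0\}$ has $\PP_p(\mathcal G)\geq\frac12$.}

(c) \emph{Given $\varepsilon>0$, there is $\delta_0$ such that for $\delta\leq\delta_0$ every limit in law of $\nu_N$ under $\PP_p(\cdot\,|\,\mathcal G)$ is almost surely within L\'evy distance $\varepsilon$ of $\nu_0$ and supported within $\varepsilon$ of $[a_-,a_+]$. In case} (D)\emph{, $\delta_0$ does not depend on $\theta$.}

\emph{Proof.} If $u\leq u'$ are nondecreasing vectors, then $D_{u'}/D_u$ is nondecreasing in each $a_j$ (see also~\cite{KT}). By iteration and continuity it suffices to change one exponent $u_i$ to $u_i'\in(u_i,u_{i+1})$ and one variable $a_j$ to $a_j'\in(a_j,a_{j+1})$. By the Desnanot--Jacobi identity, $\det({a'}^{u'})\det(a^u)-\det(a^{u'})\det({a'}^{u})$ is then a product of two generalized Vandermonde determinants of sizes $N\pm1$, so it is positive. We apply this monotonicity four times.

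First, $u'=N(t+\delta)$ shows that $D_{Np}/(D\prod a_j^{N\delta})$ is nonincreasing. This gives (a).

Second, $u=\theta Nt$ shows that the density of $a$ is a nondecreasing function times $D(a^\theta)D(a)\prod e^{-NV(a_j)}$. Integrate by parts along $\sum_ja_j^{1-\gamma}\partial_j$, with $\gamma=\theta/2$. There are no boundary terms. The nondecreasing function and $D(a^\theta)$ make nonnegative contributions, so
\[
N\,\EE\sum_ja_j^{1-\gamma}V'(a_j)\geq\EE\Big[\sum_j\frac{1-\gamma}{a_j^{\gamma}}+\sum_{i<j}\frac{a_j^{1-\gamma}-a_i^{1-\gamma}}{a_j-a_i}\Big]\geq\frac{1-\gamma}2\,\EE\sum_{i,j}\max(a_i,a_j)^{-\gamma}.
\]
By (a) the left side is at most $CN^2$. Hence $\EE\,\nu_N([0,x])^2\leq Cx^{\theta/2}$. Markov's inequality at $x=e^{-n}$, summed over $n\geq0$, gives (b).

Third, let $k=\lceil\delta N\rceil$ and $u=(-kL,\dots,-2L,-L,0,1,\dots,N-k-1)$. Letting $L\to\infty$ shows that $D_{Np}(a)/D(a_{k+1},\dots,a_N)$ is nondecreasing in $a_{k+1},\dots,a_N$. Given $a_1,\dots,a_k$, these particles therefore dominate the log-gas of $N-k$ particles with weight $e^{-NV}$. Together with (a), this proves the weak closeness in (c) and the upper bound on the support, uniformly in $\theta$.

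Fourth, we need the lower bound on the support in case (A). Put $S=D_{Np}/D$. The choices $u=N(t-\delta)$ and $u=\theta Nt$ give
\[
N^{-1}a_j\partial_j\log S\geq-\delta,\qquad N^{-1}a_j\partial_j\log S\geq N^{-1}a_j\partial_j\log\frac{D(a^\theta)}{D(a)}\geq-C\int\min\{1,(a_j/b)^\theta\}\,\de\nu_N(b).
\]
On $\mathcal G$ the last expression is at least $-C'a_j^{\theta/8}$, with $C'$ depending on $\theta$. Let $\chi(a)=\int_0^a\min\{\delta,C'x^{\theta/8}\}\,\de x/x$. The event $\mathcal G$ is increasing, so $1_{\mathcal G}\,S\prod e^{N\chi(a_j)}$ is nondecreasing. Thus $\PP_p(\cdot\,|\,\mathcal G)$ dominates the log-gas with potential $V+\chi$. As $\delta\to0$, $\chi\to0$ locally uniformly on $[0,\infty)$, and (c) follows. \hfill$\square$

\medskip
\textit{The spectral curve.} Put $h_0^*(a)=\int a(a-b)^{-1}\de\nu_0(b)$ and $h_0(a)=aV'(a)-h_0^*(a)$. These two functions are exchanged across the support. Moreover
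\be
(h_0-h_0^*)^2=aM^2\,(a-a_+)\ \ \text{in case (D)},\qquad (h_0-h_0^*)^2=a^2M^2\,(a-a_-)(a-a_+)\ \ \text{in case (A)}. \label{disc}
\ee
Define $c>0$ and $v\geq0$ by $a_\pm=c(\sqrt{1+v}\pm1)^2$, so that $v=0$ exactly in case (D). The function
\[
a_0(w)=c\,\frac{w(w+v)}{w-1}
\]
maps the exterior $\mathcal E$ of the circle $|w-1|^2=1+v$, and also its interior, conformally onto the complement of the support. Let $P_0=h_0\circ a_0$ outside the circle and $P_0=h_0^*\circ a_0$ inside. Then $P_0$ is entire, hence a polynomial of degree $d$, and $P_0(-v)=0$. We need three properties.

(P1) $P_0$ maps $[0,1]$ onto itself, and $P_0'>0$ there. Indeed $a_0$ runs from $0$ to $-\infty$, and $P_0$ is the function $t$ of~\eqref{HL} with $u=-a_0$. In case (D), $P_0'(0)>0$ because $M(0)>0$.

(P2) No other point of $\C\setminus\mathcal E$ is mapped into $[0,1]$. Indeed $h_0^*$ is non-real at non-real points and on both sides of $(a_-,a_+)$. It is negative on $(0,a_-]$ and exceeds $1$ on $[a_+,\infty)$.

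(P3) $P_0'\neq0$ at the zeros of $a_0'/a_0$. These correspond to the soft edges, where~\eqref{disc} has simple zeros.

Fix a small $\eta>0$. For $k\leq6$ let $\Omega_k$ be the $k\eta$-neighbourhood of $[0,1]$. Let $O_k$ be the neighbourhood of $[0,1]$ that $P_0$ maps conformally onto $\Omega_k$. In case (A) we arrange that $-v\notin\overline{O_6}$. Let $\Gamma=\partial O_4$. Let $\mathcal B$ be the Banach space of bounded holomorphic functions on $\C\setminus\overline{\Omega_1}$. For $H\in\mathcal B$ and a polynomial $P$ of degree $d$ near $P_0$, set
\be
I(w)=\frac1{2\pi\im}\oint_\Gamma\frac{H(P(w'))}{w-w'}\,\de w',\qquad a(w)=c\,(w+v)\,e^{I(w)}\quad\text{for $w$ outside }\Gamma. \label{curve}
\ee
We impose the conditions
\be
P(-v)=0,\qquad P(w)-a(w)V'(a(w))=O(1)\quad\text{as }w\to\infty. \label{system}
\ee
For $H_0(y)=\log[y/(y-1)]$ they are satisfied by $P_0$, with $a=a_0$.

\medskip
\noindent\textbf{Lemma 3.} \emph{For $H$ near $H_0$, the system~\eqref{system} has a unique solution $P$ near $P_0$, and it depends analytically on $H$.}

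\emph{Proof.} There are $d+1$ equations for $d+1$ coefficients, so we only have to show that the linearization is injective. Let $\dot P$ be in its kernel. The corresponding variation of $I$ is
\[
\dot I=\frac{\dot P(0)}{P_0'(0)\,w}-\frac{\dot P(1)}{P_0'(1)\,(w-1)}.
\]
Since $a_0'/a_0=(w+v)^{-1}+w^{-1}-(w-1)^{-1}$ and $\dot P(-v)=0$, the rational function $\dot P\,a_0'/a_0-P_0'\dot I$ has no finite poles. By~\eqref{system} and its linearization it is $O(1/w)$ at infinity, so it vanishes. Thus $\dot P/P_0'=\dot I\,a_0/a_0'$. By (P1) and (P3) this function has no finite poles. It is bounded at infinity and vanishes at $-v$. Hence $\dot P=0$. \hfill$\square$

\medskip
Let $\iota=1$ in case (D) and $\iota=0$ in case (A). With $P$ as in Lemma 3 and $w$ \emph{inside} $\Gamma$, define
\be
\psi_H(P(w))=\log\frac{c\,(w+v)}{P(w)^\iota}+I(w),\qquad q_H(y)=\iota\log y+\psi_H(y). \label{q}
\ee
The function $\psi_H$ is holomorphic on $\Omega_3$ and analytic in $H$. When $H$ is real on the real axis, so are $P$ and $\psi_H$, by uniqueness. By the Plemelj formula, the continuation of $\log a$ across $\Gamma$ is
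\be
\log a(w)=q_H(P(w))+H(P(w)). \label{cont}
\ee
In particular $q_{H_0}(t)=2\log r(t)$, by~\eqref{HL}. For an admissible function $p$ with $\delta$ small, put
\[
H_p(y)=\int\frac{\de t}{y-p(t)},\qquad \xi_p(t)=q_{H_p}(p(t)).
\]
Note that $\|H_p-H_{p'}\|_{\mathcal B}\leq C\|p-p'\|_1$.

\medskip
\textit{Solution of the loop equation.} The next statement identifies $\xi_p$ as the profile of the diagonal of $B$.

\medskip
\noindent\textbf{Proposition 4.} \emph{Let $\delta$ be small enough, depending on $\theta$ only in case} (A)\emph{. Let admissible vectors converge in $L^1$ to a function $p$. Under the corresponding measures conditioned on $\mathcal G$, for every continuous $\phi$,}
\be
\frac1N\sum_i\phi(p_i)B_{ii}\longrightarrow\int\phi(p)\,\xi_p\qquad\text{in probability and in mean}. \label{profile}
\ee

\emph{Proof. Step 1: the loop equation.} Write $\tr=N^{-1}\Tr$ and $\hat p=\operatorname{diag}(p_i)$. Define a probability measure $\pi_N$ on $\mathbb R^2$ by $\iint f(\lambda)\phi(\sigma)\,\de\pi_N=\tr f(B)\phi(\hat p)$. By Lemma 2, along a subsequence $\pi_N$ converges in law to some $\pi$, and $\lambda$ is uniformly integrable. Let $\nu$ be the law of $e^\lambda$ under $\pi$. Put $H=H_p$, $K=[0,1+\delta]$, and
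\[
h(a)=aV'(a)-\int\frac{a\,\de\nu(b)}{a-b},\qquad U(x,y)=\iint\frac{\de\pi(\lambda,\sigma)}{(x-\lambda)(y-\sigma)},\qquad Q(y)=\iint\frac{\lambda\,\de\pi(\lambda,\sigma)}{y-\sigma}.
\]
It suffices to prove that almost surely $Q(y)=\int\xi_p/(y-p)$ for large $y$.

The function $g(u)=(1-e^{-u})^{-1}-u^{-1}$ is bounded and holomorphic for $|\operatorname{Im}u|\leq3\pi/2$. Put $f_\nu(x)=e^xV'(e^x)-\int g(x-\log b)\,\de\nu(b)$. The gradient of the logarithm of the density of $\PP_p$ is $N[\hat p-f_{\nu_N}(B)]+\frac12$. For non-real $x,y$ let
\[
Y=(x-B)^{-1}(y-\hat p)^{-1},\qquad L=\tr(x-B)^{-1}\,\tr Y+\tr Y\left[\hat p-f_{\nu_N}(B)+\tfrac1{2N}\right].
\]
Integration by parts along the complex vector field $Y$ gives $\EE_p|L|^2=-N^{-2}\,\EE_p\,\partial_Y\overline L$. In the normalized Hilbert--Schmidt norm, $Y$ is bounded and $L$ has local Lipschitz constant at most $C(1+a_N)^d$. So $\EE_p|L|^2=O(N^{-2})$, and $L\to0$ in probability, also after conditioning on $\mathcal G$. Since $h(e^x)=f_\nu(x)-\int(x-\log b)^{-1}\de\nu(b)$, the limiting identity can be written as
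\be
\left(y-h(e^x)\right)\left(1-U(x,y)\right)=y-f_\nu(x)+\iint\frac{f_\nu(x)-f_\nu(\lambda)}{(x-\lambda)(y-\sigma)}\,\de\pi. \label{loop}
\ee
We fix a realization for which~\eqref{loop} and the conclusions of Lemma 2 hold. The rest of the proof is deterministic.

\emph{Step 2: a polynomial equation.} Let $\mathcal S=\{\operatorname{Re}x<x_*,\ |\operatorname{Im}x|<\pi\}$, with $x_*$ large and fixed. For large $y$, the right side of~\eqref{loop} divided by $y$ is holomorphic and uniformly close to $1$ on $\mathcal S$. Take logarithms, multiply by $e^{kx}$ with $k>0$, and integrate over $\partial\mathcal S$. Expanding $\log(1-U)$ gives
\be
\mathcal T_k(y):=\frac1{2\pi\im}\int_{\partial\mathcal S}e^{kx}\log\Big(1-\frac{h(e^x)}y\Big)\de x=\sum_{n\geq1}\frac1n\int e_k[\lambda_1,\dots,\lambda_n]\prod_{l=1}^n\frac{\de\pi(\lambda_l,\sigma_l)}{y-\sigma_l}. \label{T}
\ee
Here $e_k[\cdots]$ is the divided difference of $e^{kx}$, which lies between $0$ and $k^{n-1}e^{kx_*}/(n-1)!$. So $\mathcal T_k$ extends holomorphically to $\C\setminus K$, with a bound depending only on $k$ and $\operatorname{dist}(y,K)$. By the definition of $\mathcal G$, $h(-u)=O(u^{\theta/8})$ as $u\downarrow0$. We may therefore expand both sides of~\eqref{T} to first order at $k=0$, and get
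\be
\mathcal T_0=H,\qquad \frac1{2\pi\im}\int_{\partial\mathcal S}x\log\Big(1-\frac{h(e^x)}y\Big)\de x=Q(y)+\frac12H(y)^2. \label{T0}
\ee

For $k=0,1,2,\dots$ the horizontal sides of $\partial\mathcal S$ cancel in~\eqref{T}. So $\mathcal T_k$ is the coefficient of $a^{-k}$ in the Laurent series of $\log(1-h(a)/y)$ on $|a|=e^{x_*}$. For large $y$, the equation $h(a)=y$ has exactly $d$ roots $\alpha_1(y),\dots,\alpha_d(y)$ outside this circle. Factoring them out gives
\be
E(a,y):=y\prod_{j=1}^d\Big(1-\frac a{\alpha_j(y)}\Big)=(y-h(a))\exp\Big(-\sum_{k\geq0}\mathcal T_k(y)a^{-k}\Big).
\ee
Expand the right side at $a=\infty$. The coefficients of the polynomial $E(\cdot,y)$ involve only $y$, $V$ and $\mathcal T_0,\dots,\mathcal T_d$. They therefore extend holomorphically to $y\notin K$, with locally uniform bounds. The leading coefficient gives
\be
\alpha_1(y)\cdots\alpha_d(y)=\text{const}\cdot y\,e^{H(y)}. \label{product}
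\ee

\emph{Step 3: uniformization.} We claim that for small $\delta$,
\be
h(a(w))=P(w)\quad\text{near }w=\infty, \label{unif}
\ee
where $P$ and $a$ are given by Lemma 3. It is enough to prove this eventually along an arbitrary sequence of realizations with $\delta\to0$, where $\theta$ is fixed in case (A). Along such a sequence $H\to H_0$ in $\mathcal B$. By Lemma 2(c), $h-h_0\to0$ uniformly outside any neighbourhood of $[a_-,a_+]$. Comparing roots for large $y$, and then using Vitali's theorem, we get
\[
E(a,y)\to E_0(a,y)=\frac{(y-h_0(a))(y-h_0^*(a))}{y}\qquad\text{locally uniformly for }y\notin[0,1].
\]
The set $P_0^{-1}([0,1])\setminus[0,1]$ does not separate the plane, and by (P1) and (P2) it is a compact subset of $\mathcal E$. Hence $\mathcal E'=\mathcal E\setminus P_0^{-1}([0,1])$ is connected. The identity $E(a,h(a))=0$ holds near infinity, so it eventually holds on each compact subset of $a_0(\mathcal E')$.

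By (P3), $\Phi_0=(a_0,P_0)$ is an immersion of $\C\setminus O_1$ into $\C^2$. Near each point $w$ we choose a smooth piece of complex curve that converges to the corresponding piece of $\Phi_0$.
\begin{itemize}
\item If $w\in\mathcal E$, take the graph of $h$.
\item If $w\notin\mathcal E$, then $P_0(w)\notin[0,1]$ by (P2). If the gradient of $E_0$ is nonzero at $\Phi_0(w)$, take the part of $\{E=0\}$ near that point.
\item Otherwise, by~\eqref{disc}, $a_0(w)$ is a zero of $M$, so it lies off the support, and $h_0=h_0^*$ there. For nearby $a$, the function $E(a,\cdot)$ has two zeros near $P_0(w)$, and their sum is holomorphic in $a$. One of them is $h(a)$. Take the graph of the other.
\end{itemize}
These pieces agree on the overlaps of a fixed finite cover, by the previous paragraph.

Choose a smooth field of complex lines transversal to $\Phi_0$. Take them of the form $\{a=\text{const}\}$ near $\infty$ and, in case (A), near $-v$. Take them of the form $\{y=\text{const}\}$ on $O_6\setminus O_1$. The line through $\Phi_0(w)$ meets the chosen piece at a single nearby point $\Phi(w)$, and $\Phi-\Phi_0\to0$ in $C^1$. Extend the second component of $\Phi$ to $O_1$ by $P_0$. The complex structure pulled back by $\Phi$ has a Beltrami coefficient that tends uniformly to zero and vanishes on $O_6$ and near $\infty$. By the measurable Riemann mapping theorem~\cite{AB}, it has a global coordinate that fixes $-v$ and equals $w+O(1)$ at infinity. This coordinate converges uniformly to $w$. We call it $w$ from now on, and write $\Phi=(a,P)$.

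The function $P$ is entire, $P(-v)=0$, and near infinity $P=h(a)=aV'(a)+O(1)$ with $a\sim cw$. So $P$ is a polynomial, $P\to P_0$, and~\eqref{system} and~\eqref{unif} hold. It remains to check~\eqref{curve}.

The function $a$ is holomorphic outside $O_2$. It has no zeros there, except for a simple zero at $-v$ in case (A). By~\eqref{product} and analytic continuation,
\[
\prod_{w:\,P(w)=y}a(w)=\text{const}\cdot y\,e^{H(y)},\qquad y\notin\overline{\Omega_3}.
\]
For $y\in\Omega_5$, exactly one root $w$ lies in $O_6$. The product over the other roots is holomorphic on $\Omega_5$. It has no zeros, except for a simple zero at $y=0$ in case (A). In both cases, $a\,e^{-H\circ P}/(w+v)$ therefore extends to the inside of $\Gamma$ as a holomorphic function without zeros. Outside $\Gamma$, the function $a/[c(w+v)]$ has no zeros and tends to $1$ at infinity. Cauchy's formula for its logarithm is~\eqref{curve}. The uniqueness in Lemma 3 now proves the claim.

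\emph{Step 4: the profile.} For real $w<-v$ the number $a(w)$ is negative, and it tends to $0$ as $w\uparrow-v$. In case (D) we use~\eqref{cont} inside $\Gamma$, together with $H<0$ on the negative axis. So~\eqref{unif} continues along this half-line. After an integration by parts, the second identity in~\eqref{T0} becomes, for large $y$,
\[
Q(y)+\frac12H(y)^2=\frac1{2\pi\im}\int\frac{(\log a(w))^2}{2}\,\frac{\de P(w)}{y-P(w)}.
\]
The contour is the boundary of a large disk slit along $w\leq-v$. Shrink it to $\Gamma$; in case (D) the two sides of the slit inside $\Gamma$ remain. Use~\eqref{cont}, and take $P(w)$ as the variable. Then $\frac12(\log a)^2=\frac12q_H^2+\frac12H^2+q_HH$. By Cauchy's formula these three terms contribute $0$, $\frac12H(y)^2$ and $\int q_H(p)/(y-p)$. In case (D) the integrals along the slit converge absolutely, because $p\geq\theta t$ gives $H(-u)=O(|\log u|)$. Hence $Q(y)=\int\xi_p/(y-p)$. \hfill$\square$

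\medskip
\textit{Bounds on the Laplace transform.} From now on $\delta$ is as in Proposition 4. Let $p^0,p^1$ be admissible and $p^\tau=(1-\tau)p^0+\tau p^1$. Both are nondecreasing, so for $0<\tau<1$ the difference $p^1-p^0$ is a function of $p^\tau$ with Lipschitz constant at most $\max\{1/\tau,1/(1-\tau)\}$. By the Arzel\`a--Ascoli theorem, \eqref{profile} applies to the $\tau$-derivative of $N^{-2}\log[Z(p^\tau)\PP_{p^\tau}(\mathcal G)]$, which is bounded. With Lemma 2(b), we conclude that $\Lambda(p)=\lim N^{-2}\log[Z(p)/Z(t)]$ exists along every convergent sequence of admissible vectors, and that
\be
\Lambda(p^1)-\Lambda(p^0)=\int_0^1\de\tau\int(p^1-p^0)\,\xi_{p^\tau},\qquad\Lambda(t)=0. \label{Lambda}
\ee

Let $\overline F(s)$ and $\underline F(s)$ be the upper and lower limits of $-2J_N(s)=N^{-2}\log\widehat{\mathcal P}_N(s)$. By Lemma 1, $\widehat{\mathcal P}_N(s)=\EE_t\exp(-2sN\sum_ie^{B_{ii}/2})$. If $\zeta/s\geq0$, then
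\be
-2se^{x/2}\leq-\zeta x+2\zeta\left(\log(\zeta/s)-1\right)\qquad\text{for }s>0, \label{tangent}
\ee
and the opposite inequality holds for $s<0$. There is equality when $\zeta=se^{x/2}$. For a function $\zeta$ with $\zeta/s\geq0$ and $t-\zeta$ admissible, define
\[
G_s(\zeta)=\Lambda(t-\zeta)+2\int\zeta\left(\log(\zeta/s)-1\right).
\]
Then~\eqref{tangent} gives
\be
\overline F(s)\leq G_s(\zeta)\quad(s>0),\qquad\underline F(s)\geq G_s(\zeta)\quad(s<0). \label{easy}
\ee
The next lemma provides the opposite bounds.

\medskip
\noindent\textbf{Lemma 5.} (a) \emph{Let $R$ be large and fixed. For small $s<0$, $\overline F(s)\leq\sup G_s(\zeta)$, where the supremum is over $sR\leq\zeta\leq0$ with $t-\zeta$ nondecreasing.}

(b) \emph{Let $p=t-\zeta$ be admissible and strictly increasing, and let $\ell\geq0$ be continuous on $[0,1]$. Then}
\be
\underline F(s)\geq\Lambda(p)+\int\left(\zeta\,\xi_p-t\,\ell-2s\,e^{(\xi_p-\ell)/2}\right). \label{lower}
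\ee

\emph{Proof.} Write $x_i=B_{ii}$, and let $x^\uparrow$ be the nondecreasing rearrangement of $x$. Recall that $x$ is majorized by $\lambda$. Under $\PP_p$, conditioned on $\mathcal G$ or not, the law of $x$ is $e^{Np\cdot x}$ times a symmetric measure. For nondecreasing $p$, restricting a nonnegative symmetric observable to $x=x^\uparrow$ therefore costs at most a factor $N!$.

(a) Let $\varphi$ be the $C^1$ function equal to $e^{x/2}$ for $e^{x/2}\leq R$ and affine beyond. The difference $e^{x/2}-\varphi(x)$ is convex, so
\[
\sum_ie^{x_i/2}\leq\sum_i\varphi(x_i)+\sum_j(\sqrt{a_j}-R)_+.
\]
For large $R$, subtracting $2(\sqrt a-R)_+$ from $V-\frac12\log a$ does not change the equilibrium measure. By Lemma 2(a), $\EE_p\exp[2N\sum(\sqrt{a_j}-R)_+]=e^{o(N^2)}$ uniformly in admissible $p$. Next, $-2s\varphi(x)$ is the maximum of the right side of~\eqref{tangent} over $\zeta\in[sR,0]$. Up to an arbitrarily small uniform error, $\zeta$ may be restricted to a finite grid. When $x=x^\uparrow$, the maximizers $\zeta_i$ can be taken nonincreasing. Summing over the $e^{O(N)}$ such vectors and applying Helly's theorem gives (a).

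(b) Condition on $\mathcal G$. By majorization the functions $x$ are uniformly integrable, and the functions $x^\uparrow$ are tight in $L^1$. Let $\xi$ be a limit in law of $x^\uparrow$. Since $p$ is strictly increasing, \eqref{profile} gives $\int_u^1x\to\int_u^1\xi_p$. So $\int_u^1(\xi-\xi_p)\geq0$ for all $u$, with equality at $u=0$. The event $p\cdot(x^\uparrow-x)>\varepsilon N$ has probability at most $N!\,e^{-\varepsilon N^2}$. Hence
\[
0=\int p\,(\xi-\xi_p)=\int\de p(u)\int_u^1(\xi-\xi_p),
\]
and so $\xi=\xi_p$. For large $N$ the event $\mathcal A=\mathcal G\cap\{a_N\leq C,\ \|x-\xi_p\|_1<\varepsilon\}$ thus has $\PP_p(\mathcal A)\geq1/(4N!)$.

Let $b$ be the vector with $b_i=\ell(t_i)^{1/2}$. The translation $B\mapsto B'=B-bb^*$ preserves Lebesgue measure and replaces $x$ by $x-\ell$. On $\mathcal A$ we claim that
\be
\omega(B')\geq e^{-CN\log N}\omega(B). \label{shift}
\ee
The $\lambda_j$ lie in $[-C\log N,C]$. By interlacing, $\lambda_{j-1}\leq\lambda_j'\leq\lambda_j$ for $j\geq2$, and $-CN\leq\lambda_1'\leq\lambda_1$. So $\Tr B$ and $N\Tr V(e^B)$ change by $O(N)$. The function $\log[(e^u-e^{u'})/(u-u')]$ is $1$-Lipschitz in each variable. The pairs with $i,j\geq2$ therefore change $\log[D(a)/D(\lambda)]$ by $O(N\log N)$. For $u\geq u'$ the same function is at least $u-\log(1+u-u')$, so each of the other $N-1$ pairs changes it by $O(\log N)$. This proves~\eqref{shift}. Restricting the integral for $\widehat{\mathcal P}_N(s)$ to $\mathcal A-bb^*$ and letting $\varepsilon\to0$ gives~\eqref{lower}. \hfill$\square$

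\medskip
\textit{The two analytic branches.} By~\eqref{Lambda}, $G_s$ is stationary at $\zeta=t-p$ when
\be
t=p+s\,e^{q_H(p)/2},\qquad H=H_p. \label{gauss}
\ee
In case (D) put $p=\sigma^2$ and $R_H(\sigma)=\sigma e^{\psi_H(\sigma^2)/2}$. The first equation becomes $t(\sigma)=\sigma\,(\sigma+se^{\psi_H(\sigma^2)/2})$. Let $\sigma_1$ be the root of $t(\sigma)=1$ near $1$. Let $\sigma_+=0$, and let $\sigma_-$ be the small zero of the second factor. For each sign consider
\be
H(y)=\int_{\sigma_\pm}^{\sigma_1}\frac{\de t(\sigma)}{y-\sigma^2},\qquad x_\pm(s)=\int_{\sigma_\pm}^{\sigma_1}R_H(\sigma)\,\de t(\sigma). \label{fixed}
\ee
The right side of the first equation is analytic in $(s,H)$ near $(0,H_0)$, and at $s=0$ it equals $H_0$ for every $H$. By the implicit function theorem it has a fixed point $H^\pm_s$ that is analytic in $s$. We use this fixed point to define $x_\pm(s)$, which is then analytic too.

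When $s$ is real and has the sign $\pm$, the function $t(\sigma)$ increases strictly from $0$ to $1$ on $[\sigma_\pm,\sigma_1]$. Inverting it gives a strictly increasing solution $p_s=t-\zeta_s$ of~\eqref{gauss}, with $\int\zeta_s=s\,x_\pm(s)$. In case (A), $q_H$ is holomorphic near $[0,1]$. The same argument in the variable $p$ gives a single analytic family $p_s=t-\zeta_s$, and we write $\int\zeta_s=s\,x_-(s)$.

Let $s<0$ be small, in either case. We take $\theta=\frac12$ and $R>1+\sup r$. Let $\zeta$ be as in Lemma 5(a), and put $\dot\zeta=\zeta-\zeta_s$ and $\zeta^\tau=\zeta_s+\tau\dot\zeta$. By~\eqref{Lambda},
\[
\frac{\de}{\de\tau}G_s(\zeta^\tau)=\int\dot\zeta\left[2\log(\zeta^\tau/s)-\xi_{t-\zeta^\tau}\right].
\]
The bracket vanishes at $\tau=0$. The derivative of $\zeta\mapsto2\log(\zeta/s)-\iota\log(t-\zeta)$ is at most $-1/(R|s|)$. The remaining part of the bracket comes from $\psi$ and is Lipschitz in $L^2$. So the integral is at most $\tau[C-1/(R|s|)]\,\|\dot\zeta\|_2^2\leq0$, and $\zeta_s$ is a maximizer. By~\eqref{easy} and Lemma 5(a), the limit $J(s)$ exists and $-2J(s)=G_s(\zeta_s)$.

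Now let $s>0$ be small, in case (D). Apply~\eqref{easy} and~\eqref{lower}, with $\ell=0$, to $p=\max(p_s,\theta t)$. We may let $\theta\to0$, because $\delta$ does not depend on $\theta$. Since $p_s\geq t^2/C$, dominated convergence applies, in~\eqref{Lambda} as well. The two bounds have the same limit, because $\zeta_s$ gives equality in~\eqref{tangent}. So $J(s)$ exists and $-2J(s)=G_s(\zeta_s)$, where $\Lambda(p_s)$ is defined by this limit.

Finally, for $s'$ of the same sign as $s$ we have $G_{s'}(\zeta_s)=G_s(\zeta_s)-2\log(s'/s)\int\zeta_s$. Insert this in~\eqref{easy}, and then exchange $s$ and $s'$. This gives $J'(s)=x_\pm(s)$. Also $G_s(\zeta_s)\to0$ as $s\to0$. The convergence statements of the Theorem therefore hold with
\be
J_\pm(s)=\int_0^sx_\pm(s')\,\de s'. \label{Jprime}
\ee

\medskip
\textit{The disk phase.} Since $t(0)=t(\sigma_-)=0$, the right sides of the two fixed point equations in~\eqref{fixed} differ by
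\[
\int_0^{\sigma_-}\Big(\frac1{y-\sigma^2}-\frac1y\Big)\de t(\sigma).
\]
On this interval $\sigma=O(s)$ and $t'(\sigma)=O(s)$, so the integral is $O(s^4)$ in $\mathcal B$. Both maps are contractions for small $s$, so $H_s^+-H_s^-=O(s^4)$. Put $\kappa=e^{\psi_{H_0}(0)/2}$. Then $\kappa^2=\lim_{t\to0}r(t)^2/t=1/(\pi\varrho_0)$ and $\sigma_-=-\kappa s+O(s^2)$. Consequently
\[
x_+(s)-x_-(s)=\int_0^{-\kappa s}\kappa\sigma\,(2\sigma+\kappa s)\,\de\sigma+O(s^4)=-\frac{\kappa^4s^3}6+O(s^4).
\]
Integrating in $s$ proves~\eqref{disk}.

\medskip
\textit{The annulus phase.} Here $q_H(y)$ is analytic in both arguments near $\{H_0\}\times[0,1]$. For $\|\zeta\|_\infty=O(s)$ we therefore have $\xi_{t-\zeta}=2\log r-\mathcal L\zeta+O(s^2)$ uniformly. The linear operator $\mathcal L$ is bounded on $L^2$ and on $L^\infty$. Put $\mathcal Q(\zeta)=\int\zeta\,\mathcal L\zeta$. If $t-\zeta$ is admissible, \eqref{Lambda} gives
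\begin{align}
\Lambda(t-\zeta)&=-2\int\zeta\log r+\tfrac12\mathcal Q(\zeta)+O(s^3), \label{Lexp}\\
G_s(\zeta)&=-2s\int r+\tfrac12\mathcal Q(\zeta)+2\int\Big(\zeta\log\frac{\zeta}{sr}-\zeta+sr\Big)+O(s^3). \label{Gexp}
\end{align}
For $s<0$ we have $\zeta_s=sr+O(s^2)$, so the last integral is $O(s^3)$. By analyticity, for both signs of $s$,
\be
-2J_-(s)=-2s\int r+\tfrac12s^2\mathcal Q(r)+O(s^3). \label{Jminus}
\ee

Now fix $\theta$, let $s>0$, and take $\zeta=\min\{sr,(1-\theta)t\}$. For $s$ small, depending on $\theta$, the function $p=t-\zeta$ is admissible and strictly increasing. The difference $\zeta-sr$ is $O(s)$ and is supported on an interval of length $O(s)$. Hence $\mathcal Q(\zeta)=s^2\mathcal Q(r)+o(s^2)$. In the last integral of~\eqref{Gexp} substitute $(1-\theta)t=sr_0u$, and use $\int_0^1(u\log u-u+1)\,\de u=\frac14$. By~\eqref{easy},
\be
\overline F(s)\leq-2J_-(s)+\frac{r_0^2s^2}{2(1-\theta)}+o(s^2). \label{up}
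\ee

For the lower bound we use~\eqref{lower} with the same $p$. Since $\xi_p=2\log r+O(s)$ and $\|\zeta-sr\|_1=O(s^2)$,
\[
\int\left(\zeta\xi_p-2se^{\xi_p/2}\right)=2\int\zeta\log r-2s\int r+O(s^3).
\]
Together with~\eqref{Lexp} and~\eqref{Jminus}, this turns~\eqref{lower} into
\[
\underline F(s)\geq-2J_-(s)+\int\left[2se^{\xi_p/2}\left(1-e^{-\ell/2}\right)-t\,\ell\right]+o(s^2).
\]
Write $t=sr_0u$ and $u_\theta=\max(u,\theta)$. Choose $\ell=-2\log u_\theta$ for $u\leq1$, and $\ell=0$ otherwise. Then
\be
\underline F(s)\geq-2J_-(s)+2r_0^2s^2\int_0^1\left(1-u_\theta+u\log u_\theta\right)\de u+o(s^2). \label{low}
\ee
The last integral tends to $\frac14$ as $\theta\to0$. Let first $s\downarrow0$ and then $\theta\to0$ in~\eqref{up} and~\eqref{low}. Both $\overline F(s)$ and $\underline F(s)$ equal $-2J_-(s)+r_0^2s^2/2+o(s^2)$. This is~\eqref{annulus}, and the Theorem is proved. \hfill$\square$

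\medskip
\textit{The Gaussian and quartic cases.} For $V(a)=a$, Lemma 3 gives $P(w)=w$ and $q_H(y)=\log y$ for every Cauchy transform $H$. With $r=\sqrt p$, equation~\eqref{gauss} reads $t=r^2+sr$. This is the Gauss law used in~\cite{CMM}. Since $\pi\varrho_0=1$, formula~\eqref{disk} reproduces the unit jump found there.

The model of~\cite{FZ} is, after scaling, $V(a)=\mu a+a^2/2$. It is regular one-cut for every $\mu\neq-2$. For $\mu>-2$ we are in case (D), with $a_+=4c$, $c=(\sqrt{\mu^2+12}-\mu)/6$ and $M(a)=a+\mu+2c$. Hence
\[
J^{(4)}(0^-)-J^{(4)}(0^+)=\frac{c^2}{(1-c^2)^4},
\]
which diverges like $16/(\mu+2)^4$ as $\mu\downarrow-2$. For $\mu<-2$ the law $\nu_0$ is a semicircle centred at $|\mu|$. We are then in case (A), with $r_0^2=(|\mu|+\sqrt{\mu^2-4})/2$. In the $(\mu,s)$ plane, the axis $s=0$ thus contains a half-line of fourth-order transitions and a half-line of second-order transitions. They meet at the Feinberg--Zee disk-annulus point $\mu=-2$.

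\medskip
\textit{Role of the smallest singular value.} The second-order transition comes from~\eqref{shift}. The translation used there sends one eigenvalue of $B$ to a depth of order $N$, which corresponds to one exponentially small singular value of $X$. Its cost is invisible at speed $N^2$, yet it lets a positive fraction of the complex eigenvalues enter the hole. In the configurations that give~\eqref{low}, the disk of radius $r<r_0$ holds a fraction close to $sr$ of them. This is the charge that the potential $s|z|$ would induce if the hole had no confining barrier.

A plasma on an annulus behaves differently. The induced Ginibre ensemble has the non-polynomial potential $V(a)=a-\alpha\log a$, with $\alpha>0$. The same translation then has a cost of order $N^2$. The Gauss law gives $t=r^2-\alpha+sr$, and $J$ is analytic at $s=0$.

\medskip
\textit{Conclusions.} For regular one-cut Feinberg--Zee ensembles, the ground state is always a singular point of the large deviations of $\Delta_N$. The order is four for a disk and two for an annulus, and in each case the amplitude is fixed by one parameter of the limiting spectrum.

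The proof does not cover the critical point, where $P_0'(0)=0$, or singular values with several cuts, where the spectral curve has positive genus. It also relies on complex entries, through Lemma 1. We expect~\eqref{disk} and~\eqref{annulus} to hold for every regular polynomial potential. It would be interesting to find the crossover between the two laws near $(\mu,s)=(-2,0)$.

\end{document}
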